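\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,booktabs,url}
\usepackage[shortlabels]{enumitem}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathscr{X}}
\newcommand{\cY}{\mathscr{Y}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\reject}{\mathsf{REJECT}}
\newcommand{\Cz}{C_{s_0}}
\newcommand{\Ldist}{\Lambda_{\mathrm{dist}}}
\newcommand{\LI}{\Lambda_{\mathrm{I}}}
\newcommand{\Lavg}{\Lambda_{\mathrm{avg}}}
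\newcommand{\Ltag}{\Lambda_{\mathrm{tag}}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\nofb}{\mathrm{no\text{-}fb}}
\newcommand{\sto}{\mathrm{stoch}}
\newcommand{\dtm}{\mathrm{det}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Authentication Capacity with Cost-Constrained Causal Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider keyless authentication over a finite arbitrarily varying channel (AVC) whose state is chosen by an adversary that sees past channel outputs and can spend a state cost of at most $n\Lambda$ in $n$ channel uses. For every such channel we show that the capacity of stochastic codes is $\Cz(1-\Lambda/\Lambda^*)^+$, where $\Cz$ is the no-adversary capacity and the threshold $\Lambda^*$ does not depend on $\Lambda$. With encoder feedback we give a single-letter formula for $\Lambda^*$ on every channel. Without feedback we give one for two classes of channels, the first of which contains every channel in which the adversary acts before the noise. For deterministic codes under average error we prove the same law, with single-letter thresholds with and without feedback, when the no-adversary output distributions either have a common support or are point masses. In the first case the no-feedback threshold is of Plotkin type. In the second case deterministic codes are as good as stochastic codes, which corrects an earlier claim that I-overwritability forces zero deterministic capacity. If the adversary also sees the past and present inputs, we obtain single-letter capacities for all four code classes on every finite channel.
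\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver that authenticates may refuse to decode when it is under attack, but it must almost never accept a message that was not sent. Over an arbitrarily varying channel (AVC) $W_{Y|X,S}$ with a no-adversary state $s_0$, this is often possible without a shared key.

Kosut and Kliewer~\cite{KK18} showed that the authentication capacity against an oblivious adversary is either zero or the Shannon capacity $\Cz$ of the unattacked channel. Bakshi, Prabhakaran, Dey and Kosut~\cite{BPDK26} obtained the same dichotomy for stochastic codes when the adversary watches the past outputs. There the capacity vanishes exactly on \emph{distribution-overwritable} channels, where an input of any known distribution can be made to look like any chosen symbol.

In both works the adversary can attack every channel use for free. The capacity is then zero as soon as symbols can be replaced, and the results do not say what can be sent when only some replacements are affordable. For reliable communication, such limits are modeled by state constraints~\cite{CN88}, and they are central to the theory of causal jamming~\cite{LJD09,CJL15,ZJLS22}. We know of no corresponding capacity theorem for authentication.

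\paragraph*{This work}
We add state costs to the model of~\cite{BPDK26} and give the adversary a budget of $n\Lambda$. Every capacity that we determine has the form
\begin{equation}
C(\Lambda)=\Cz\Bigl(1-\frac{\Lambda}{\Lambda^*}\Bigr)^{+}.
\label{eq:law}
\end{equation}
A message of rate $R$ stays uncertain for a fraction $R/\Cz$ of the block, during which the adversary can wait at no cost. It must then sustain a forgery for the rest of the block. The \emph{threshold} $\Lambda^*$ is the highest price per symbol that a code can charge for this. The price depends on what the encoder can do, as Table~\ref{tab:main} shows.

\begin{table}[h]
\centering
\caption{The threshold $\Lambda^*$ in~\eqref{eq:law}. The quantities $\Lavg\le\LI\le\Ldist$ are single-letter; $\Ltag$ is defined operationally.}
\label{tab:main}
\begin{tabular}{@{}llcccc@{}}
\toprule
& & \multicolumn{2}{c}{Deterministic codes} & \multicolumn{2}{c}{Stochastic codes}\\
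Adversary's view & Channel & no feedback & feedback & no feedback & feedback\\
\midrule
$Y^{t-1}$ & any & open & open & $\Ltag$ & $\Ldist$\\
$Y^{t-1}$ & common support & $\Lavg$ & $\LI$ & $\Ltag$ & $\Ldist$\\
$Y^{t-1}$ & common support, non-denoising & $\Lavg$ & $\LI$ & $\Ldist$ & $\Ldist$\\
$Y^{t-1}$ & nominally noiseless & $\Ldist$ & $\Ldist$ & $\Ldist$ & $\Ldist$\\
$X^t,Y^{t-1}$ & any & $\Lavg$ & $\LI$ & $\Lavg$ & $\LI$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Main results and organization}
The thresholds and channel classes are defined in Section~\ref{sec:main}. For finite alphabets and average error, we prove the following.
\begin{enumerate}[(i)]
\item For stochastic codes with feedback, \eqref{eq:law} holds on every channel with the single-letter threshold $\Ldist$ (Theorem~\ref{thm:fb}).
\item For stochastic codes without feedback, \eqref{eq:law} also holds on every channel. We evaluate the threshold for two classes of channels. In one of them feedback is of no help, and in the other it can double the threshold (Theorem~\ref{thm:nofb}).
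\item For deterministic codes, we find both capacities when the no-adversary output distributions have a common support (Theorem~\ref{thm:det}) and when they are point masses (Theorem~\ref{thm:noiseless}). The second result shows that the deterministic converse of~\cite{BPDK26} needs an extra hypothesis (Remark~\ref{rem:correction}).
\item If the adversary also sees the past and present inputs, we find all four capacities on every channel (Theorem~\ref{thm:online}).
\end{enumerate}
We do not evaluate $\Ltag$ in general, and for deterministic codes on the remaining channels we have only bounds.

Section~\ref{sec:prelim} describes the model. The attacks are in Section~\ref{sec:converse} and the codes are in Sections~\ref{sec:feedback} and~\ref{sec:nofeedback}. The appendices contain three deferred proofs and the examples.

\paragraph*{Other related work}
Waiting and then attacking a suffix is the method of Langberg, Jaggi and Dey~\cite{LJD09}, who combined it with the Plotkin bound; it was brought to authentication in~\cite{BPDK26}. A linear formula like~\eqref{eq:law} is known for binary causal erasures~\cite{BS14,CJL15}, and private randomness is known to help against a jammer delayed by one symbol~\cite{DJLS16}. Our feedback code is the confirmation scheme of Yamamoto and Itoh~\cite{YI79}, which gives the same factor $1-R/C$ in Burnashev's exponent~\cite{Burnashev76}.

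Following a channel code by an authentication tag is standard~\cite{KK18,SBDP19,BBKGKY,BPDK26}. We shorten the message by the iterated hashing used in interactive authentication~\cite{GN93,NSS08}. The hash keys are taken from the uniform message itself, in the spirit of weak manipulation detection codes~\cite{CDFPW08}. One of our tags hides a word from a limited number of probes, as in the wiretap channel of type II~\cite{OW84}. Lemma~\ref{lem:plotkin} is a form of a lemma of Koml\'os~\cite{Komlos90}, which was applied to AVCs in~\cite{WBBJ19}. We prove it by the dyadic averaging found in~\cite{Drucker13}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Logarithms are to base $2$. We write $[N]=\{1,\ldots,N\}$, $a^+=\max\{a,0\}$ and $\langle\nu,\psi\rangle=\sum_y\nu(y)\psi(y)$. The point mass at $x$ is $\mathbf 1_x$. By convention $\min\emptyset=\infty$, $0\cdot\infty=0$, $\Lambda/\infty=0$ and $\Lambda/0=\infty$.

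An event holds \emph{with high probability} (whp) if its probability tends to one as $n\to\infty$, uniformly over the strategies under discussion. We use the Azuma--Hoeffding inequality in one form only: a sum of at most $n$ martingale differences, each bounded by a constant, has absolute value at most $n^{0.55}$ whp.

\subsection{Channel and adversary}
The channel is memoryless, with finite input, state and output alphabets $\cX,\cS,\cY$. Put
\[
W_{x,s}=W(\cdot\mid x,s),\qquad W_{\sP,s}=\sum_x\sP(x)W_{x,s},\qquad T_x=W_{x,s_0}.
\]
We call $x\mapsto T_x$ the \emph{nominal} channel and assume that its capacity $\Cz$ is positive. State $s$ has cost $\ell(s)\in[0,\infty)$, with $\ell(s_0)=0$. Let $\ell_{\max}=\max_s\ell(s)$.

\subsection{Codes}
The message $M$ is uniform on $[N]$. A code of length $n$ consists of encoder kernels $\sP_{X_t\mid M,X^{t-1},Y^{t-1}}$, $t\in[n]$, and a decoder $\phi\colon\cY^n\to[N]\cup\{\reject\}$. Such codes are called \emph{stochastic feedback} codes. A code is \emph{deterministic} if all its kernels are point masses, and it is a \emph{no-feedback} code if they ignore $Y^{t-1}$. This gives four code classes. The adversary knows the code.

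\subsection{Adversarial strategies and error metric}
A strategy is a sequence of kernels $\sQ_{S_t\mid S^{t-1},Y^{t-1}}$. It has \emph{budget} $\Gamma$ if $\sum_t\ell(S_t)\le\Gamma$ whatever outputs it observes. The \emph{nominal law} $\Pr_0$ is the law obtained when $S_t\equiv s_0$. For $\Lambda>0$, the error of a code is
\[
\varepsilon=\Pr\nolimits_0\bigl(\phi(Y^n)\ne M\bigr)+\sup_{\sQ}\Pr\nolimits_{\sQ}\bigl(\phi(Y^n)\notin\{M,\reject\}\bigr),
\]
where $\sQ$ ranges over strategies with budget $n\Lambda$. The event in the second term is a \emph{forgery}. The capacity $C^{\bullet}_{\circ}(\Lambda)$, for $\bullet\in\{\fb,\nofb\}$ and $\circ\in\{\dtm,\sto\}$, is the supremum of the rates $R$ for which codes of that class with $N=\lceil2^{nR}\rceil$ can have $\varepsilon\to0$. The model of~\cite{BPDK26} is the case $\ell\equiv0$.

An \emph{input-aware} adversary may also let $S_t$ depend on $X^t$, as in~\cite{LJD09,CJL15,ZJLS22}. We consider this adversary only where we say so.

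We use three elementary facts. First, private randomness of the adversary can be absorbed into its kernels. Second, every strategy is a mixture of deterministic strategies with the same budget. Third, any strategy can be \emph{truncated} to a given budget by switching permanently to $s_0$ just before the budget would be exceeded. Truncation changes nothing on runs that stay within the budget.

\section{Main results}
\label{sec:main}

\subsection{Overwriting costs}

\begin{definition}[Overwriting cost]
For a distribution $\sP$ on $\cX$ and a symbol $x'\in\cX$, let
\[
c(\sP,x')=\min\Bigl\{\sum_s\sQ(s)\ell(s)\;:\;\sum_s\sQ(s)W_{\sP,s}=T_{x'}\Bigr\},
\]
where $\sQ$ ranges over distributions on $\cS$. Write $c(x,x')=c(\mathbf 1_x,x')$ and define
\[
\Ldist=\sup_{\sP,x'}c(\sP,x'),\qquad
\LI=\max_{x,x'}c(x,x'),\qquad
\Lavg=\sup_{\sP}\sum_{x,x'}\sP(x)\sP(x')c(x,x').
\]
\end{definition}

We have $\Lavg\le\LI\le\Ldist$. In the terminology of~\cite{BPDK26}, $\Ldist$ is finite exactly when the channel is distribution-overwritable. Each of $\LI$ and $\Lavg$ is finite exactly when it is I-overwritable.

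\begin{definition}[Channel classes]
The channel has \emph{common support} if all the $T_x$ have the same support. It is \emph{nominally noiseless} if every $T_x$ is a point mass. It is \emph{non-denoising} if every vertex of $\conv\{T_x:x\in\cX\}$ is also a vertex of $\conv\{W_{x,s}:x\in\cX,s\in\cS\}$.
\end{definition}

Suppose that the adversary modifies the input, in any way, and the result then passes through the nominal channel. The two polytopes coincide, so the channel is non-denoising. Nominally noiseless channels are non-denoising too. They include all AVCs whose output is a function of the input and the state.

\subsection{Authentication capacity}
Each theorem holds for all $\Lambda>0$.

\begin{theorem}[Stochastic codes with feedback]
\label{thm:fb}
For every channel,
\[
C^{\fb}_{\sto}(\Lambda)=\Cz(1-\Lambda/\Ldist)^+ .
\]
\end{theorem}

\begin{theorem}[Stochastic codes without feedback]
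\label{thm:nofb}
For every channel there is a threshold $\Ltag\in[\Lavg,\Ldist]$, independent of $\Lambda$, such that
\[
C^{\nofb}_{\sto}(\Lambda)=\Cz(1-\Lambda/\Ltag)^+ .
\]
If the channel is non-denoising, then $\Ltag=\Ldist$. If
\begin{equation}
c(\sP,x')\le\sum_x\sP(x)c(x,x')\quad\text{for all }\sP\text{ and }x',
\label{eq:convex}
\end{equation}
then $\Ltag=\Lavg$.
\end{theorem}

Condition~\eqref{eq:convex} holds, for instance, when $W_{x,s}-T_x$ does not depend on $x$. In that case one can average the optimal state distributions for the individual inputs.

\begin{theorem}[Deterministic codes, common support]
\label{thm:det}
If the channel has common support, then
\[
C^{\fb}_{\dtm}(\Lambda)=\Cz(1-\Lambda/\LI)^+,\qquad
C^{\nofb}_{\dtm}(\Lambda)=\Cz(1-\Lambda/\Lavg)^+ .
\]
On every channel the right-hand sides are lower bounds.
\end{theorem}

\begin{theorem}[Nominally noiseless channels]
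\label{thm:noiseless}
If the channel is nominally noiseless, then all four capacities equal $\Cz(1-\Lambda/\Ldist)^+$.
\end{theorem}

\begin{theorem}[Input-aware adversary]
\label{thm:online}
Against an input-aware adversary, on every channel, the capacity is $\Cz(1-\Lambda/\LI)^+$ with feedback and $\Cz(1-\Lambda/\Lavg)^+$ without feedback. This holds for both deterministic and stochastic codes.
\end{theorem}

\begin{remark}[Deterministic codes without a cost constraint]
\label{rem:correction}
Take $\ell\equiv0$. The lower bound in Theorem~\ref{thm:det} gives deterministic capacity $\Cz$ on every channel that is not I-overwritable, a value left open in~\cite{BPDK26}.

That paper also states that every I-overwritable channel has zero deterministic capacity. Theorem~\ref{thm:det} confirms this under common support, but it is false in general. The noiseless bit-flip channel is I-overwritable and has deterministic capacity one (Appendix~\ref{app:examples}). The gap is in the stopping-time lemma of~\cite{BPDK26}. A bound on the expected growth of the posterior given $Y^{t-1}$ is applied there conditionally on stopping at time $t$, an event that depends on $Y_t$. When the supports differ, one rare output can take the posterior from nearly uniform to a point mass. Our proofs do not use results from~\cite{BPDK26}.
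\end{remark}

\section{Wait-and-overwrite attacks under a budget}
\label{sec:converse}

\begin{proposition}[Converses]
\label{prop:converse}
Every achievable rate $R>0$ satisfies $R\le\Cz(1-\Lambda/\Lambda^*)$ in each of the following cases:
\begin{enumerate}[(i)]
\item stochastic feedback codes, with $\Lambda^*=\Ldist$;
\item stochastic no-feedback codes under~\eqref{eq:convex}, with $\Lambda^*=\Lavg$;
\item stochastic codes against an input-aware adversary, with $\Lambda^*=\LI$ for feedback codes and $\Lambda^*=\Lavg$ for no-feedback codes;
\item deterministic codes on a channel with common support, with $\Lambda^*$ as in (iii).
\end{enumerate}
\end{proposition}

\subsection{The wait phase}
Let $\pi_t(m)=\Pr_0(M=m\mid Y^t)$. The next lemma is the classical strong converse with feedback~\cite{Wolfowitz78}.

\begin{lemma}
\label{lem:wait}
Let $\theta\in(0,1]$ satisfy $\theta\Cz<R$, and let $t_0=\lfloor\theta n\rfloor$. For any sequence of codes of rate $R$, we have $\Exp_0\max_m\pi_{t_0}(m)\to0$.
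\end{lemma}

\begin{proof}
The capacity-achieving output distribution $\nu$ satisfies $D(T_x\|\nu)\le\Cz$ for all $x$. Hence $\imath=\sum_{t\le t_0}\log(T_{X_t}(Y_t)/\nu(Y_t))$ is at most $t_0\Cz+n^{0.55}$ whp. Now $2^{\imath}$ is the likelihood ratio against a channel with i.i.d.\ outputs of law $\nu$, on which any estimate of $M$ is correct with probability $1/N$. So the best estimate from $Y^{t_0}$ is correct with probability at most $o(1)+2^{t_0\Cz+n^{0.55}}/N=o(1)$.
\end{proof}

Taking $\theta=1$ shows that $R\le\Cz$. In proving Proposition~\ref{prop:converse} we may therefore assume $\Lambda^*<\infty$, and then all overwriting costs used below are finite. Suppose that the claimed bound fails. Fix $\theta$ with
\begin{equation}
0<\theta<R/\Cz,\qquad (1-\theta)\Lambda^*<\Lambda,
\label{eq:theta}
\end{equation}
and put $t_0=\lfloor\theta n\rfloor$. We show that $\varepsilon$ cannot tend to zero.

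\subsection{Stochastic codes: overwriting without a guess}

\begin{proof}[Proof of Proposition~\ref{prop:converse}(i)--(iii)]
The adversary plays $s_0$ up to time $t_0$ and then runs a private copy of the encoder. It draws $(\tilde M,\tilde X^{t_0})$ afresh from the nominal conditional law of $(M,X^{t_0})$ given $Y^{t_0}$. At each time $t>t_0$ it draws $\tilde X_t$ from the encoder kernel at $(\tilde M,\tilde X^{t-1},Y^{t-1})$.

Let $\cH_t=(\tilde M,\tilde X^t,S^{t-1},Y^{t-1})$, with $X^t$ included for an input-aware adversary. Let $\sP_t$ be the conditional law of the true input $X_t$ given $\cH_t$ under the attack so far. The adversary draws $S_t$ from a distribution attaining $c(\sP_t,\tilde X_t)$. Thus, given $\cH_t$, the output $Y_t$ has law $T_{\tilde X_t}$ and the expected cost is $c(\sP_t,\tilde X_t)$.

By induction on $t$, the triple $(\tilde M,\tilde X^n,Y^n)$ has exactly the nominal law of $(M,X^n,Y^n)$. So $\Pr(\phi(Y^n)\ne\tilde M)$ equals the nominal error probability. Also $\Pr(\tilde M=M)\le\Exp_0\max_m\pi_{t_0}(m)=o(1)$. Truncating the attack gives
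\begin{equation}
\varepsilon\ge1-o(1)-\Pr\Bigl(\sum_{t>t_0}\ell(S_t)>n\Lambda\Bigr),
\label{eq:forge}
\end{equation}
where the probability refers to the untruncated attack.

In the feedback cases $c(\sP_t,\tilde X_t)\le\Lambda^*$ at every step. By~\eqref{eq:theta} and Azuma--Hoeffding, the last term of~\eqref{eq:forge} vanishes, so $\varepsilon\to1$.

In the no-feedback cases the attack does not influence either encoder. Hence $X_t$ and $\tilde X_t$ are conditionally i.i.d.\ given $Y^{t_0}$. Using~\eqref{eq:convex} in case (ii), or $\sP_t=\mathbf 1_{X_t}$ in case (iii), we get
\[
\Exp\,\ell(S_t)\le\Exp\,c(X_t,\tilde X_t)\le\Lavg .
\]
Markov's inequality in~\eqref{eq:forge} yields $\varepsilon\ge1-(1-\theta)\Lavg/\Lambda-o(1)$, which is bounded away from zero.
\end{proof}

\subsection{Deterministic codes: a sequence of leading messages}

To pay the price $c(x,x')$, the adversary has to guess the message. It must therefore wait until some message has constant posterior probability. The Plotkin average used above no longer applies, because this message need not resemble a typical decoy. Instead we show that many messages take the lead one after another, and that one of them is cheap to turn into a later one. The order matters, since $c$ need not be symmetric.

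\begin{lemma}[Ordered Plotkin bound]
\label{lem:plotkin}
Suppose $\Lavg<\infty$, and let $K=2^h$ with $h\ge1$. Among any words $x(1),\ldots,x(K)\in\cX^k$ there are two, with indices $i<j$, such that
\[
\frac1k\sum_{t=1}^k c\bigl(x_t(i),x_t(j)\bigr)\le\Lavg+2\ell_{\max}\sqrt{|\cX|/h}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:plotkin}.

\begin{proof}[Proof of Proposition~\ref{prop:converse}(iv)]
Suppose $\varepsilon\to0$, and fix $\lambda>\Lambda^*$ with $(1-\theta)\lambda<\Lambda$. Write $x_t(m,y^{t-1})$ for the encoder. Call an ordered pair $(m,m')$ \emph{cheap} if $m\ne m'$ and
\[
\sum_{t>t_0}c\bigl(x_t(m,y^{t-1}),x_t(m',y^{t-1})\bigr)\le(n-t_0)\lambda\quad\text{for all }y^n.
\]
There is a constant $K$ such that any list of distinct messages $m_1,\ldots,m_K$ contains a cheap pair $(m_i,m_j)$ with $i<j$. With feedback, $K=2$ works. Without feedback, apply Lemma~\ref{lem:plotkin} to the codeword suffixes.

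\emph{Step 1: there are many leaders.} Let $\beta$ be the largest ratio $T_x(y)/T_{x'}(y)$ over the common support. Bayes' rule gives $\pi_t(m)\le\beta\pi_{t-1}(m)$. Put $\gamma=1/(4K\beta)$.

Call $m$ a \emph{leader} if $\pi_t(m)\ge\gamma$ for some $t$ with $t_0\le t\le n$. List the leaders as $G_1,G_2,\ldots$ in order of the first such time, breaking ties by index. Let $\tau_k$ be that time for $G_k$, with $\tau_k=\infty$ if there are fewer than $k$ leaders. Then $\tau_k$ is a stopping time of the outputs, and $G_k$ is determined by $Y^{\tau_k}$. When $\tau_k\le n$,
\[
\Pr\nolimits_0(M=G_k\mid Y^{\tau_k})=\pi_{\tau_k}(G_k)\ge\gamma .
\]
If also $\tau_k>t_0$, this probability is at most $\beta\gamma$. By Lemma~\ref{lem:wait}, $\tau_1>t_0$ whp.

If there are fewer than $K$ leaders, then either $M$ is one of the first $K-1$ leaders or $\pi_n(M)<\gamma$. By splitting on whether $\phi(Y^n)=M$, we see that the latter event has nominal probability at most $\varepsilon+\gamma$. Therefore
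\[
\Pr\nolimits_0(\tau_K=\infty)\le(K-1)\beta\gamma+\gamma+o(1)\le\tfrac14+o(1).
\]

\emph{Step 2: an early leader is cheap to turn into the decoded message.} For large $n$, Step~1 and the choice of $K$ give indices $i<j\le K$ for which the event
\[
\{\tau_j\le n,\ (G_i,G_j)\text{ is cheap}\}
\]
has nominal probability at least $1/K^2$. This event is determined at time $\tau_j$, so conditionally on it $M=G_j$ with probability at least $\gamma$. Hence
\begin{equation}
\Pr\nolimits_0\bigl(\tau_i\le n,\ (G_i,M)\text{ is cheap},\ \phi(Y^n)=M\bigr)\ge\gamma/K^2-\varepsilon .
\label{eq:cheap}
\end{equation}

\emph{Step 3: the attack.} The adversary plays $s_0$ until time $\tau_i$ and draws a decoy $\tilde M\sim\pi_{\tau_i}$. At each later time it uses a state distribution attaining
\[
c\bigl(x_t(G_i,Y^{t-1}),x_t(\tilde M,Y^{t-1})\bigr).
\]
Given $Y^{\tau_i}$, the event $M=G_i$ has probability at least $\gamma$ and is independent of $\tilde M$. On this event, $(\tilde M,Y^n)$ has the nominal conditional law of $(M,Y^n)$ given $Y^{\tau_i}$.

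By~\eqref{eq:cheap}, with probability at least $\gamma(\gamma/K^2-\varepsilon)$ we have $M=G_i$, the pair $(G_i,\tilde M)$ is cheap, and the decoder outputs $\tilde M$. The realized cost exceeds the sum of the conditional expected costs by at most $n^{0.55}$ whp. For a cheap pair it is then below $n\Lambda$. So the truncated attack forges with probability at least $\gamma^2/K^2-o(1)$, a contradiction.
\end{proof}

\section{Achievability with feedback}
\label{sec:feedback}

The dual of the linear program defining $c$ supplies the receiver's test.

\begin{lemma}[Dual test]
\label{lem:dual}
For every real $\lambda<c(\sP,x')$ there is a function $\psi\colon\cY\to\mathbb R$ such that
\[
\langle T_{x'},\psi\rangle=0,\qquad \langle W_{\sP,s},\psi\rangle\ge\lambda-\ell(s)\quad\text{for all }s\in\cS .
\]
\end{lemma}

\begin{proof}
The pairs $(\sum_s\sQ(s)W_{\sP,s},u)$ with $u\ge\sum_s\sQ(s)\ell(s)$ form a closed convex set that does not contain $(T_{x'},\lambda)$. Strict separation gives $\psi$ and $b\ge0$ with
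\[
\langle W_{\sP,s}-T_{x'},\psi\rangle>b(\lambda-\ell(s))\quad\text{for all }s.
\]
Since $\cS$ is finite, we may increase $b$ slightly so that $b>0$. Divide $\psi$ by $b$ and subtract a constant.
\end{proof}

\begin{proposition}
\label{prop:fb}
On every channel, $C^{\fb}_{\sto}(\Lambda)\ge\Cz(1-\Lambda/\Ldist)$ and $C^{\fb}_{\dtm}(\Lambda)\ge\Cz(1-\Lambda/\LI)$. The second bound also holds against an input-aware adversary.
\end{proposition}

\begin{proof}
Let $R>0$ be below the bound in question. Choose $\theta\in(R/\Cz,1)$, $\sP$, $x'$ and $\lambda<c(\sP,x')$ with $(1-\theta)\lambda>\Lambda$. For the second bound take $\sP$ to be a point mass. Let $\psi$ be given by Lemma~\ref{lem:dual}.

The first $t_0=\lfloor\theta n\rfloor$ symbols carry $M$ in a deterministic code for the nominal channel. Through feedback the encoder learns the receiver's estimate. It fills the rest of the block with $x'$ if the estimate is right, and with i.i.d.\ symbols of law $\sP$ otherwise. The receiver accepts its estimate if $\sum_{t>t_0}\psi(Y_t)\le n^{0.6}$.

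Under the nominal law, the estimate is right and is accepted whp. Under an attack, condition on a first phase that ends in a wrong estimate. Each term $\psi(Y_t)+\ell(S_t)$ with $t>t_0$ then has conditional mean at least $\lambda$ given the past. Hence, whp,
\[
\sum_{t>t_0}\psi(Y_t)\ge(n-t_0)\lambda-n\Lambda-n^{0.55}>n^{0.6},
\]
and the receiver rejects. If $\sP$ is a point mass, the argument is unchanged when the adversary sees $X^t$.
\end{proof}

\section{Capacity without feedback}
\label{sec:nofeedback}

Without feedback the encoder cannot tell whether it is being attacked. We first reduce the problem to protecting a constant number of bits with a long block, and then give three ways to do so.

\subsection{Authentication tags}

\begin{definition}[Tag]
A \emph{$(K,L)$-tag} is a no-feedback code with message set $[K]\times[L]$. Its error is the maximum over $j\in[K]$ of the error $\varepsilon$ computed for the message $(j,U)$, where $U$ is uniform on $[L]$. Thus the strategy may depend on $j$ but not on $U$.

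A class of tags \emph{resists} $\lambda>0$ if, for every $K$ and every $\epsilon>0$, there is an $L$ with the following property. For all large $n$, the class contains a $(K,L)$-tag of length $n$ with error at most $\epsilon$ against budget $n\lambda$. We let $\Ltag$ be the supremum of the values resisted by stochastic tags, or $0$ if there are none.
\end{definition}

\begin{lemma}[From tags to codes]
\label{lem:chain}
Let $\circ\in\{\dtm,\sto\}$. If tags of class $\circ$ resist $\lambda$, then $C^{\nofb}_{\circ}(\Lambda)\ge\Cz(1-\Lambda/\lambda)$. If the tags are deterministic and have $L=1$, the bound also holds against an input-aware adversary.
\end{lemma}

\begin{proof}
Fix $R>0$ and $\theta$ with $R/\Cz<\theta<1-\Lambda/\lambda$. Fix also $\epsilon>0$ and an integer $k^*\ge64$. Take $(K,L)$-tags with $K=2^{k^*}$ and error at most $\epsilon$.

\emph{Hashing.} For $z\in\{0,1\}^k$, let $b=\lceil2\log k\rceil$ and regard $z$ as a polynomial of degree less than $k$ over $\mathbb F_{2^b}$. For a key $v\in\mathbb F_{2^b}$, put $H(z,v)=(v,z(v))\in\{0,1\}^{2b}$. Two distinct strings have the same hash for at most a fraction $k/2^b\le1/k$ of the keys.

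Set $k_0=\lceil\log N\rceil$ and $k_{i+1}=2\lceil2\log k_i\rceil$, and let $r$ be the first index with $k_r\le k^*$. For $i<r$ we have $k_{i+1}\le k_i/2$. Hence
\[
\sum_{i<r}\frac1{k_i}\le\frac2{k^*},\qquad \sum_{i=1}^rk_i=O(\log n).
\]

\emph{Encoder.} Write the message as a tuple $(Z_0,V_0,\ldots,V_{r-1},U)$ of independent uniform components. Here $V_i$ is a key for strings of length $k_i$, $U\in[L]$, and $Z_0$ ranges over a subset of $\{0,1\}^{k_0}$. The components other than $Z_0$ take polynomially many values in all. Rounding therefore leaves over a vanishing fraction of the messages, which we count as errors.

Put $Z_{i+1}=H(Z_i,V_i)$. The encoder sends the following blocks in order:
\begin{itemize}
\item $Z_0$, in a deterministic code of length $\lfloor\theta n\rfloor$ for the nominal channel;
\item $Z_1,\ldots,Z_{r-1}$, repeating each bit $\lceil\sqrt n\rceil$ times, with two inputs whose nominal output laws differ;
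\item $(Z_r,U)$, in a tag that fills the remaining $n'=(1-\theta-o(1))n$ positions.
\end{itemize}

\emph{Decoder.} The receiver decodes each block separately and reads $\hat V_i$ from $\hat Z_{i+1}$. It outputs the resulting message if all blocks decode to valid values and $\hat Z_{i+1}=H(\hat Z_i,\hat V_i)$ for every $i<r$. Otherwise it rejects.

\emph{Error.} The nominal error is at most $\epsilon+o(1)$. Under an attack, condition on $Z_r$ and on everything before the tag. Then $U$ is still uniform, and the remaining budget is at most $n\Lambda\le n'\lambda$. So the tag is forged with probability at most $\epsilon$.

Suppose that the message is forged but the tag is not. Then there is a largest $i<r$ with $\hat Z_i\ne Z_i$, and for this $i$ we have $H(\hat Z_i,V_i)=H(Z_i,V_i)$. No input up to the end of the block carrying $Z_i$ depends on $V_i$. By causality, $V_i$ is independent of $(Z_i,\hat Z_i)$. A collision at level $i$ thus has probability at most $1/k_i$.

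Altogether $\varepsilon\le2\epsilon+2/k^*+o(1)$. As $\epsilon$ and $k^*$ were arbitrary, $R$ is achievable.

The independence of $V_i$ holds for an input-aware adversary too. If the tag is deterministic and $L=1$, its inputs are determined by $Z_r$, on which we conditioned. This proves the last claim.
\end{proof}

\begin{lemma}[From codes to tags]
\label{lem:extract}
On every channel, $C^{\nofb}_{\sto}(\Lambda)\le\Cz(1-\Lambda/\Ltag)^+$.
\end{lemma}

\begin{proof}
Take no-feedback codes of rate $R\in(0,\Cz]$ with $\varepsilon\to0$. Let $0<\theta<R/\Cz$ and $t_0=\lfloor\theta n\rfloor$. Given an unattacked prefix with output $y^{t_0}$, let $e(y^{t_0})$ be the conditional nominal error plus the largest conditional forgery probability of a continuation with budget $n\Lambda$.

The adversary can wait for free and then choose the best continuation, so $\Exp_0e(Y^{t_0})\le\varepsilon$. By Lemma~\ref{lem:wait} we can choose prefixes $y^{t_0}$ along which both $e(y^{t_0})$ and $\max_m\pi_{t_0}(m)$ tend to zero.

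For fixed $K$ and large $n$, split the messages into $K$ bins, each of posterior mass at least $1/(2K)$. Define a $(K,1)$-tag as follows. To send $j$, draw $(M,X^n)$ from the nominal law conditioned on $Y^{t_0}=y^{t_0}$ and on $M$ lying in bin $j$, and transmit the last $n-t_0$ symbols. To decode, prepend $y^{t_0}$, apply $\phi$, and report the bin or $\reject$.

This tag has error at most $2Ke(y^{t_0})\to0$ against budget $n\Lambda$, and the lengths $n-t_0$ run through all large integers. So stochastic tags resist every $\lambda<\Lambda/(1-\theta)$, that is, $\theta\le1-\Lambda/\Ltag$. Let $\theta$ increase to $R/\Cz$.
\end{proof}

\subsection{Three tag constructions}

\begin{lemma}
\label{lem:tag1}
On every channel, deterministic tags with $L=1$ resist every positive $\lambda<\Lavg$.
\end{lemma}

\begin{proof}
Choose $\sP$ and real numbers $\lambda_{x,x'}<c(x,x')$ with
\[
\lambda'=\sum_{x,x'}\sP(x)\sP(x')\lambda_{x,x'}>\lambda .
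\]
Let $\psi_{x,x'}$ be the test of Lemma~\ref{lem:dual} for $\mathbf 1_x$, $x'$ and $\lambda_{x,x'}$. Take $K$ codewords whose pairwise joint types tend to $\sP\times\sP$, and put
\[
\Psi_{j,j'}=\sum_t\psi_{x_t(j),x_t(j')}(Y_t).
\]
Say that $j'$ \emph{passes} if $\Psi_{j,j'}\le n^{0.6}$ for all $j\ne j'$. The decoder outputs the passing index if there is exactly one, and rejects otherwise.

Under the nominal law the transmitted index passes whp, because all its tests have mean zero. If $j$ is sent, then under any strategy with budget $n\lambda$, each $j'\ne j$ has
\[
\Psi_{j,j'}\ge(\lambda'-\lambda-o(1))n
\]
whp and so fails. This includes the strategy $S_t\equiv s_0$.
\end{proof}

The other two tags make the adversary pay for not knowing the input. Call a state $s$ \emph{$a$-blind} if $W_{x,s}=T_a$ for every $x$. Let $\kappa(a)$ be the least cost of an $a$-blind state, with $\kappa(a)=\infty$ if there is none.

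\begin{lemma}
\label{lem:tag2}
If $T_a$ is a vertex of $\conv\{W_{x,s}\}$, then stochastic tags resist every positive $\lambda<\kappa(a)$.
\end{lemma}

This tag consists mostly of the symbol $a$, with a few other symbols scattered at random. Their locations are described in a slot reserved for $j$. To forge another index the adversary must wipe that slot, and it cannot read a symbol that it wipes. It then has to use blind states almost everywhere. The proof is in Appendix~\ref{app:tag2}.

\begin{lemma}
\label{lem:tag3}
If the channel is nominally noiseless, then for every $a\in\cX$, deterministic tags resist every positive $\lambda<\kappa(a)$.
\end{lemma}

Here the scattered locations are determined by $(j,U)$, which is announced by the position of a single pulse. The receiver learns $U$ at the same instant as the adversary. The proof is in Appendix~\ref{app:tag3}.

\subsection{Proofs of the main theorems}

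Theorem~\ref{thm:fb} follows from Propositions~\ref{prop:converse}(i) and~\ref{prop:fb}.

The lower bounds in Theorems~\ref{thm:det} and~\ref{thm:online} follow from Proposition~\ref{prop:fb} with feedback, and from Lemmas~\ref{lem:chain} and~\ref{lem:tag1} without it. The upper bounds are parts (iv) and (iii) of Proposition~\ref{prop:converse}, respectively.

For Theorem~\ref{thm:nofb}, Lemmas~\ref{lem:chain} and~\ref{lem:extract} give the capacity formula. Lemma~\ref{lem:tag1} gives $\Ltag\ge\Lavg$. Comparing the formula with Proposition~\ref{prop:converse} for all $\Lambda>0$ gives $\Ltag\le\Ldist$, and $\Ltag\le\Lavg$ under~\eqref{eq:convex}.

Next, every $T_{x'}$ is a mixture of vertices of $\conv\{T_x\}$. If blind states exist for all these vertices, the same mixture of blind states produces $T_{x'}$ from any input. Therefore
\begin{equation}
\Ldist\le\max\bigl\{\kappa(a):T_a\text{ is a vertex of }\conv\{T_x\}\bigr\}.
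\label{eq:kappa}
\end{equation}
On a non-denoising channel, Lemma~\ref{lem:tag2} applies to a maximizing $a$ and gives $\Ltag\ge\Ldist$. This completes Theorem~\ref{thm:nofb}.

Finally, on a nominally noiseless channel, \eqref{eq:kappa} and Lemmas~\ref{lem:chain} and~\ref{lem:tag3} give $C^{\nofb}_{\dtm}(\Lambda)\ge\Cz(1-\Lambda/\Ldist)^+$. This is the smallest of the four capacities, and the largest is given by Theorem~\ref{thm:fb}. Theorem~\ref{thm:noiseless} follows.\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

Under a state constraint, the stochastic-code authentication capacity against a causal adversary is linear in the budget until it reaches zero. The same holds for deterministic codes on channels with common support and on nominally noiseless channels. Encoder feedback, private randomness and the absence of noise can each raise the threshold. None of them changes the form of the law in these cases.

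Two questions remain for the output-feedback adversary. One is the value of $\Ltag$ outside the two classes in Theorem~\ref{thm:nofb}, where the adversary may be able to read a symbol and compensate for the disturbance elsewhere. The other is the deterministic capacity when the nominal supports differ but the channel is not nominally noiseless. For such channels we do not know the exact positivity condition even without a cost constraint.

\appendices

\section{Proof of Lemma~\ref{lem:plotkin}}
\label{app:plotkin}

Choose $t\in[k]$ and $\omega\in[K]$ independently and uniformly. For $0\le d\le h$, let $I_d$ be the dyadic interval of length $2^{h-d}$ that contains $\omega$. Let $p_d$ be the type of $(x_t(i))_{i\in I_d}$. Then $p_0,\ldots,p_h$ is a martingale in the probability simplex, so
\[
\sum_{d<h}\Exp\|p_{d+1}-p_d\|_2^2=\Exp\|p_h\|_2^2-\Exp\|p_0\|_2^2\le1 .
\]
Fix a $d$ whose term is at most $1/h$. Let $p'$ and $p''$ be the types of column $t$ on the left and right halves of $I_d$. Since $p_{d+1}-p_d=\pm(p'-p'')/2$, Cauchy--Schwarz gives $\Exp\|p'-p''\|_1\le2\sqrt{|\cX|/h}$.

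Draw $i$ uniformly from the left half and $j$ independently and uniformly from the right half, so that $i<j$. All the costs $c(x,x')$ lie in $[0,\ell_{\max}]$, and hence
\[
\Exp\,c\bigl(x_t(i),x_t(j)\bigr)=\Exp\sum_{x,x'}p'(x)p''(x')c(x,x')\le\Lavg+\ell_{\max}\Exp\|p'-p''\|_1 .
\]
The pair $(i,j)$ is independent of $t$, so one of its values satisfies the claim.\hfill$\square$

\section{Proof of Lemma~\ref{lem:tag2}}
\label{app:tag2}

A vertex of a polytope is exposed. So there is a function $\psi$ such that $\Psi(x,s)=\langle W_{x,s},\psi\rangle$ is nonnegative and vanishes exactly when $W_{x,s}=T_a$. Fix $K$, take $L=1$, and set
\[
\eta=n^{-0.2},\qquad k=\lceil n^{0.9}\rceil,\qquad b=\lceil n^{0.95}\rceil .
\]
Divide the block into $K$ slots $\cB_1,\ldots,\cB_K$ of length $b$, followed by a body $\cB$ of length $n-Kb$.

\paragraph*{Codebook}
Let $\mu$ be the product law on words of length $b+|\cB|$ whose first $b$ symbols are uniform and whose other symbols have law $(1-\eta)\mathbf 1_a+\eta\,\mathrm{Unif}(\cX)$. For large $n$ there is a list $\cC$ of $2^{\lceil n^{0.92}\rceil}$ words with the following properties.
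\begin{enumerate}[(a)]
\item A uniformly chosen word is recovered whp from the nominal output of its first $b$ symbols.
\item All but a vanishing fraction of the words have at most $2\eta n$ symbols other than $a$ after position $b$.
\item For any $k$ positions and any pattern on them, the fraction of words showing that pattern is at most twice its probability under $\mu$.
\end{enumerate}
To see this, draw the words independently from $\mu$. Property (a) is the random coding theorem at a rate tending to zero; the uniform input has positive mutual information because $\Cz>0$. Property (b) follows from the Chernoff and Markov inequalities. For (c), each pattern has expected count at least $|\cC|(\eta/|\cX|)^k\ge2^{n^{0.92}/2}$. The Chernoff bound and a union bound over at most $(|\cX|+1)^n$ choices of positions and pattern then apply.

\paragraph*{Encoder and decoder}
To send $j$, pick a word from $\cC$ uniformly. Put its first $b$ symbols in $\cB_j$ and the rest in $\cB$, and fill the other slots with $a$.

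To test a candidate $j'$, decode a word from the outputs in $\cB_{j'}$. Let $\cD\subseteq\cB$ be the set of body positions where this word differs from $a$. If $|\cD|>2\eta n$, replace $\cD$ by the empty set. Let $I_t$ be the indicator of $t\notin\cB_{j'}\cup\cD$, and note that $I_t$ is a function of $Y^{t-1}$. The candidate passes if
\[
\sum_tI_t\psi(Y_t)\le n^{0.6}.
\]
The decoder outputs the passing index if there is exactly one, and rejects otherwise.

Under the nominal law the transmitted index passes whp. Indeed, by (a) and (b), whp all its tested positions carry the input $a$. Given the word and the outputs in its slot, the tested outputs are then i.i.d.\ with law $T_a$.

\paragraph*{Wrong candidates}
Let $j$ be sent, fix $j'\ne j$, and fix a deterministic strategy with budget $n\lambda$. The strategy $S_t\equiv s_0$ is included. It remains to show that $j'$ fails whp.

A \emph{probe} is a time in $\cB_j\cup\cB$ at which the state is not $a$-blind. At most $n\lambda/\kappa(a)$ states are $a$-blind, and $\lambda/\kappa(a)<1$. So for large $n$ there are always at least $k$ probes. Let $\Delta$ be the sum of $I_t\Psi(X_t,S_t)$ over the first $k$ probes. At least $k-2\eta n\ge k/2$ of these have $I_t=1$.

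Suppose first that the word is drawn from $\mu$ rather than from $\cC$. At each probe the input is independent of the past. With probability at least $\eta/|\cX|$ it takes a value for which $\Psi(X_t,S_t)>0$. The number of positive terms in $\Delta$ therefore stochastically dominates a binomial variable with $\lceil k/2\rceil$ trials and success probability $\eta/|\cX|$. Its mean is of order $n^{0.7}$. The positive values of $\Psi$ are bounded below by a constant, so $\Delta\ge2n^{0.6}$ whp.

To pass from $\mu$ to $\cC$, consider the record consisting of the outputs up to the $k$th probe and the inputs at the first $k$ probes. The record determines the states, the probe times and $\Delta$. At a time that is not a probe, either the input is $a$ or the state is $a$-blind, so the output law does not depend on the word.

The probability of a given record is thus a fixed product of channel probabilities, multiplied by the probability that the word shows a given pattern on $k$ given positions. By (c), it is at most twice as large under $\cC$ as under $\mu$. Hence $\Delta\ge2n^{0.6}$ whp for the actual tag as well.

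Since $\Psi\ge0$, later states cannot undo this, and $\sum_tI_t\Psi(X_t,S_t)\ge\Delta$. The terms $I_t(\psi(Y_t)-\Psi(X_t,S_t))$ are bounded martingale differences. So, whp,
\[
\sum_tI_t\psi(Y_t)\ge2n^{0.6}-n^{0.55}>n^{0.6},
\]
and $j'$ fails. A union bound over $j'$ completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:tag3}}
\label{app:tag3}

Write $T_x=\mathbf 1_{g(x)}$. Since $\Cz>0$, there is an input $a'$ with $g(a')\ne g(a)$. Let $\rho$ be the largest value of $W(g(a)\mid x,s)$ that is less than one. Choose $\eta>0$ and then an integer $h$ such that
\[
\delta=1-\eta-\lambda/\kappa(a)>0,\qquad |\cX|(1-\eta/|\cX|)^h<\delta/2 .
\]
Let $\sP=(1-\eta)\mathbf 1_a+\eta\,\mathrm{Unif}(\cX)$. Fix $K$ and $L$, and identify $[K]\times[L]$ with $[KL]$.

\paragraph*{Encoder and decoder}
The codeword $x(v)$ for $v\in[KL]$ starts with a header of length $KL$ that has $a'$ in position $v$ and $a$ elsewhere. The remaining positions form the body. Choose it so that the empirical distribution of the columns $(x_t(v))_{v\in[KL]}$ tends to $\sP^{\otimes KL}$.

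The decoder outputs $v$ if $Y_t=g(x_t(v))$ for all $t$, and rejects if there is no such $v$. The headers make $v$ unique, and the nominal error is zero.

Fix a deterministic strategy with budget $n\lambda$. The decoder outputs $v'$ on just one output sequence, and that sequence fixes the states $s_t$. The probability of outputting $v'$ when $v$ is sent is therefore
\[
\prod_tW\bigl(g(x_t(v'))\mid x_t(v),s_t\bigr)=A(v,v')B(v,v'),
\]
where $A$ collects the header factors and $B$ the body factors.

\paragraph*{The body}
Fix $v'$. At least $(\delta-o(1))n$ body positions have $x_t(v')=a$ and a state that is not $a$-blind. At each of them, some input $x$ has $W(g(a)\mid x,s_t)\le\rho$.

Take any $h$ distinct indices. For large $n$, their codewords contain every input symbol at all but $\delta n/2$ body positions. So at $\delta n/3$ positions or more, one of these indices receives a factor of at most $\rho$. One of the $h$ indices then has $B(v,v')\le\rho^{\delta n/(3h)}$. Consequently, for each $v'$, fewer than $h$ indices $v$ have
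\begin{equation}
B(v,v')>\rho^{\delta n/(3h)} .
\label{eq:body}
\end{equation}

\paragraph*{The header}
Let $\bar s_t$ be the state played at time $t$ when all earlier outputs equal $g(a)$, and put $p_t=W(g(a)\mid a,\bar s_t)$. For $v\ne v'$,
\[
A(v,v')\le(1-p_{v'})\prod_{t<v',\;t\ne v}p_t .
\]
Consider independent trials with success probabilities $p_1,\ldots,p_{KL}$. Let $q_{v'}$ be the probability that trial $v'$ is the first or the second failure. The right-hand side above is at most $q_{v'}$, and $\sum_{v'}q_{v'}\le2$.

\paragraph*{Forgery probability}
Combining this with~\eqref{eq:body}, for every $j$ the forgery probability is
\[
\frac1L\sum_{u\in[L]}\ \sum_{v'\ne(j,u)}A\bigl((j,u),v'\bigr)B\bigl((j,u),v'\bigr)\le\frac{2h}{L}+2\rho^{\delta n/(3h)} .
\]
Since $h$ does not depend on $L$, this is below any given $\epsilon$ when $L$ and then $n$ are large.\hfill$\square$

\section{Examples}
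\label{app:examples}

In all three examples $\cX=\cY=\{0,1\}$.

\emph{Tampering followed by noise.}\quad The adversary can pass the input bit at cost $0$, flip it at cost $1$, or force it to a chosen value at cost $\kappa\ge1$. The result goes through a binary symmetric channel with crossover probability $p<1/2$. This channel is non-denoising. We have $c(x,x')=1$ for $x\ne x'$, while $c(\sP,x')=\kappa$ whenever $\sP$ is not a point mass. So
\[
\Lavg=\tfrac12,\qquad\LI=1,\qquad\Ldist=\kappa .
\]
For $p>0$ the threshold is $1/2$ for deterministic codes without feedback, $1$ for deterministic codes with feedback, and $\kappa$ for stochastic codes of either kind. For $p=0$ all four thresholds equal $\kappa$. In particular, the deterministic no-feedback threshold is discontinuous at $p=0$.

\emph{Additive bias.}\quad Let $\cS=\{-1,0,1\}$, $s_0=0$, $\ell(s)=|s|$ and $W(1\mid x,s)=(2+x+s)/5$. Then $c(\sP,x')=1-\sP(x')$, so~\eqref{eq:convex} holds, and the channel has common support. The threshold is $1/2$ without feedback and $1$ with feedback, for both deterministic and stochastic codes. Here feedback doubles the threshold and private randomness does not help.

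\emph{Noiseless bit flips.}\quad Let $Y=X\oplus S$, with $s_0=0$ and any costs. The channel is I-overwritable. However, a uniform input gives a uniform output in both states, so $\Ldist=\infty$. By Theorem~\ref{thm:noiseless}, deterministic codes without feedback achieve rate one against the output-feedback adversary, whatever its budget. Against an input-aware adversary that pays $1$ per flip, Theorem~\ref{thm:online} gives capacity $(1-2\Lambda)^+$ without feedback and $(1-\Lambda)^+$ with feedback.

\end{document}
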